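\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\den}[1]{\operatorname{density}(#1)}
\newcommand{\Ex}{\mathsf{E}}

\begin{document}
\title{Finding Dense Subgraphs in Pseudorandom Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The largest clique of $G(n,1/2)$ has about $2\log n$ vertices, and the greedy algorithm finds one of half that size. Karp \cite{K} asked whether a polynomial time algorithm can do better. Das Sarma, Deshpande and Kannan \cite{DDK} relaxed the problem. They proved that, with high probability, a greedy algorithm finds $2\log n$ vertices of $G(n,1/2)$ that induce a subgraph of density at least $0.951$. Their proof needs fresh independent edges at every step.

We prove that the graph need not be random: a condition on pairs of vertices is enough. We give a randomized polynomial time algorithm that finds $\lceil 2\log n\rceil$ vertices of density at least $0.951$ in \emph{every} sufficiently large graph with degrees $n/2\pm n^{1-\sigma}$ and codegrees $n/4\pm n^{1-\sigma}$, for any fixed $\sigma>0$. The same holds for regular graphs of degree $n/2+O(\sqrt n)$ whose nontrivial eigenvalues are $O(\sqrt n)$, such as Paley graphs, even after an adversary changes $n^{2-\sigma}$ pairs. It also holds, with high probability, when the edges have probability $1/2$ and are only $4$-wise independent. Our general result, Theorem~\ref{thm:main}, treats pseudorandom graphs of any fixed rational edge density and subgraphs of any size $c\log n$.

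The improvement is in the hypothesis. We do not raise the constant for $G(n,1/2)$ itself, and we know of no polynomial time algorithm that does. For the analogous Gaussian problem, Bhamidi, Gamarnik and Gong \cite{BGG} showed that the greedy constant is optimal among online algorithms. Other work since \cite{DDK} has located the size of the largest dense subgraph of a random graph \cite{BBSV} and has limited what can be found with few edge queries \cite{CP}.

Codegree and eigenvalue conditions are the classical notions of pseudorandomness \cite{T,CGW,KS}, but the usual arguments for them lose a factor of two at this scale. The expander mixing lemma says nothing about the edges inside a set of fewer than about $\sqrt n$ candidates, so it follows the greedy clique algorithm for only $\frac12\log n$ steps. The closest result we know is due to Basak, Bhamidi, Chakraborty and Nobel \cite{BBCN}. Under the degree and codegree condition above, they count the induced copies of every graph on up to $(\min\{\sigma,1/2\}-o(1))\log n$ vertices. We ask only for density, and obtain the full greedy guarantee of the random graph for every $\sigma>0$. For example, we find $\log n$ vertices of density $1-\epsilon$ for any fixed $\epsilon>0$.

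Throughout, $G=(V,E)$ has $n$ vertices and logarithms are to base $2$. The codegree of two vertices is their number of common neighbors. For $S\subseteq V$, $\den{S}$ is the number of edges inside $S$ divided by $\binom{|S|}{2}$. We write $[s]=\{1,\dots,s\}$ and
\[
L=\log n,\qquad \ell=\lceil L^{2/3}\rceil,\qquad \xi=2^{-\ell}.
\]
A quantity $2^{\Theta(\ell)}$ is $n^{o(1)}$ but exceeds every fixed power of $L$. We assume that $n$ is large in terms of the fixed parameters, and that the parameters given to the algorithm are rational.

Section~\ref{sec:algo} gives the algorithm and its analysis. Section~\ref{sec:graphs} derives the results stated above, and Section~\ref{sec:conclusions} lists some questions that remain.

\section{Algorithm for finding a dense subgraph of a pseudorandom graph}
\label{sec:algo}

Fix an edge density $p\in(0,1)$. Let $A$ be the symmetric matrix with $A(u,v)=1-p$ if $uv\in E$ and $A(u,v)=-p$ otherwise, including on the diagonal. Let $A_u$ be the function $A(u,\cdot)$. Call two vertices $u,v$, possibly equal, \emph{correlated} if
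\[
\Big|\sum_{y\in V}A_u(y)A_v(y)\Big|>\xi n .
\]
For $0<\tau\le1$, call $G$ \emph{$\tau$-pseudorandom} if all but at most $\xi n$ of its vertices are correlated with at most $n^{1-\tau}$ vertices each. This is the only assumption on $G$ in this section, and all error terms are uniform over such graphs.

\begin{framed}
\noindent{\sc Weighted Greedy Algorithm:}\\
Input: a graph $G$, integers $k$ and $r$, and numbers $p$, $\tau$ and $\delta_1,\dots,\delta_r\in(0,1-p)$.\\
Output: a set $S$ of $k$ vertices.
\begin{enumerate}
\item Let $V_0$ consist of the vertices that are correlated with at most $n^{1-\tau}$ vertices.
\item Put $s=\lceil k/r\rceil$, and let each of $\pi_1,\dots,\pi_r$ be the uniform distribution on $V_0$.
\item For $j=1$ to $r$ do:
\begin{enumerate}
\item Draw $x_1,\dots,x_s$ independently from $\pi_j$. These vertices form block $j$.
\item For $y\in V_0$, let $z(y)$ be the number of $i\in[s]$ with $x_iy\notin E$.
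\item For every $b>j$ and $y\in V_0$, multiply $\pi_b(y)$ by
\[
\Big(\frac{1-\delta_b}{p}\Big)^{s-z(y)}\Big(\frac{\delta_b}{1-p}\Big)^{z(y)}
\]
if $|z(y)-\delta_bs|\le\ell$, and by $0$ otherwise. Then normalize $\pi_b$.
\end{enumerate}
\item Return the first $k$ vertices drawn.
\end{enumerate}
\end{framed}

The algorithm fails if some $\pi_b$ vanishes or a vertex is drawn twice. We will take $r$ constant and $k=O(\log n)$. Step 1 then uses $O(n^3)$ arithmetic operations and the other steps use $O(n\log n)$. The missing-edge rates $\delta_b$ will follow those of \cite{DDK}. Filtering candidates through independently sampled vertices is familiar from dependent random choice \cite{FS}.

The analysis rests on an invariant that makes sense even when far fewer than $\sqrt n$ candidates remain. From now on all vertices lie in $V_0$ and all measures are nonnegative. A \emph{test function} is a map $f:V_0\to[-1,1]$, and $\mu(f)=\sum_y\mu(y)f(y)$. A probability distribution $\mu$ is \emph{$(\eta,K)$-balanced} if, for every test function $f$, at most $K$ vertices $v$ satisfy $|\mu(fA_v)|>\eta$. Our first lemma deduces this property from information about pairs. It is the argument behind the Johnson bound in coding theory \cite{J}.

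\begin{lemma}\label{lem:pairs}
Let $\mu$ be a measure with $\mu(1)\le2$, let $\zeta>0$, and let $\mathcal B$ contain all ordered pairs $(v,v')$ with $|\mu(A_vA_{v'})|>\zeta$. For a test function $f$, put $U=\{v:|\mu(fA_v)|>2\sqrt\zeta\}$. Then every measure $\omega$ satisfies
\[
\omega(U)^2\le\frac2\zeta\,(\omega\times\omega)(\mathcal B\cap U^2).
\]
In particular, if each vertex is the first entry of at most $K$ pairs in $\mathcal B$, then $|U|\le2K/\zeta$.
\end{lemma}

\begin{proof}
Let $F=\sum_{v\in U}\omega(v)\operatorname{sign}(\mu(fA_v))A_v$. By the Cauchy--Schwarz inequality,
\[
4\zeta\,\omega(U)^2\le\mu(fF)^2\le2\mu(F^2)\le2\zeta\,\omega(U)^2+4(\omega\times\omega)(\mathcal B\cap U^2).
\]
For the last assertion, take $\omega$ to be the counting measure.
\end{proof}

The next four lemmas concern one round, in which a block drawn from a distribution $\nu$ is used to update a distribution $\mu$. They share the following setting. Fix constants $\gamma,\kappa>0$ and $\delta\in(0,1-p)$, and put
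\[
\beta=n^{-\gamma},\qquad\eta=2^{-\kappa\ell},\qquad B=1+\frac1p,\qquad\theta=\frac{1-p-\delta}{p(1-p)}.
\]
Let $\mu$ and $\nu$ be $(\eta,K)$-balanced, with $K\ge1$, and suppose that both give every vertex mass at most $\beta/K$. Thus every test function $f$ satisfies
\begin{equation}\label{eq:basic}
\nu\{v:|\mu(fA_v)|>\eta\}\le\beta
\qquad\text{and}\qquad
\mu\{v:|\nu(fA_v)|>\eta\}\le\beta .
\end{equation}
Let $s\ge1$ satisfy $B^s\le\beta^{-1/10}$, and draw $x_1,\dots,x_s$ independently from $\nu$. For $I\subseteq[s]$ define
\[
w_i=1+\theta A_{x_i},\qquad\chi_I=\prod_{i\in I}A_{x_i},\qquad\mu_I(f)=\mu\Big(f\prod_{i\in I}w_i\Big).
\]
The function $w_i$ equals $(1-\delta)/p$ on the neighbors of $x_i$ and $\delta/(1-p)$ elsewhere. So $\mu_{[s]}$ is the result of Step 3(c) without the truncation and normalization. Note that $B\ge\max\{2,1+\theta\}$ and
\begin{equation}\label{eq:expand}
\mu_I(f)=\sum_{T\subseteq I}\theta^{|T|}\mu(f\chi_T).
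\end{equation}
We first show that the average of one fixed function is unlikely to move.

\begin{lemma}\label{lem:fixed}
For each fixed test function $f$, with probability at least $1-\beta^{1/2}$ we have $|\mu_I(f)-\mu(f)|\le\eta^{1/2}$ for all $I\subseteq[s]$.
\end{lemma}

\begin{proof}
If $1\le|T|\le\sqrt L$, condition on all but one of the $x_i$ with $i\in T$. The first part of \eqref{eq:basic} shows that $|\mu(f\chi_T)|>\eta$ with probability at most $\beta$. If $|T|>\sqrt L$, the symmetry of $A$ and the second part of \eqref{eq:basic} give
\[
\Ex\big[\mu(f\chi_T)^2\big]=\sum_{y,y'}\mu(y)\mu(y')f(y)f(y')\,\nu(A_yA_{y'})^{|T|}\le\eta^{\sqrt L}+\beta\le2\beta .
\]
So in this case $|\mu(f\chi_T)|>\beta^{1/8}$ with probability at most $2\beta^{3/4}$. The probability that any of these events occurs is at most $2^s\cdot2\beta^{3/4}\le\beta^{1/2}$. If none does, then \eqref{eq:expand} gives, for every $I$,
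\[
|\mu_I(f)-\mu(f)|\le(1+\theta s)^{\sqrt L}\eta+B^s\beta^{1/8}\le2^{O(\sqrt L\log L)}\eta+\beta^{1/40}\le\eta^{1/2}.\qedhere
\]
\end{proof}

We would like to apply this to all the functions $A_vA_{v'}$ at once, but $\beta^{1/2}$ is far too large for a union bound over $n^2$ pairs. Instead we will show that a large value of $\mu_{[s]}(f)$ either comes from a short term of \eqref{eq:expand} or requires many unlikely events in succession.

Call $I\subseteq[s]$ \emph{good} if $|\mu_I(1)-1|\le\eta^{1/2}$ and every test function $f$ satisfies
\[
\nu\{v:|\mu_I(fA_v)|>\eta^{1/5}\}\le\beta^{1/10}.
\]
This property depends only on $(x_i)_{i\in I}$. A \emph{jump} of $f$ is a pair $(I,i)$ such that $I$ is good, $i\in[s]\setminus I$, and $|\mu_I(fA_{x_i})|>\eta^{1/5}$. A \emph{chain} of $f$ is a sequence of jumps $(I_1,i_1),\dots,(I_M,i_M)$ with $I_d\cup\{i_d\}\subseteq I_{d+1}$ for $d<M$. Here $M$ is a fixed integer chosen so that
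\[
\gamma\big(M-\log(M+1)\big)\ge40 .
\]

\begin{lemma}\label{lem:chains}
With probability $1-o(1)$, every $I\subseteq[s]$ is good and none of the functions $A_vA_{v'}$ has a chain.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:fixed} with $f=1$ gives the condition on $\mu_I(1)$ for all $I$, with probability $1-o(1)$. Let $\mathcal B$ be the set of pairs $(v,v')$ such that $|\mu_I(A_vA_{v'})|>2\eta^{1/2}$ for some $I$. By \eqref{eq:basic} and Lemma~\ref{lem:fixed}, the expectation of $(\nu\times\nu)(\mathcal B)$ is at most $\beta+\beta^{1/2}$. Hence $(\nu\times\nu)(\mathcal B)\le\beta^{1/4}$ with probability $1-o(1)$. On these events, apply Lemma~\ref{lem:pairs} to $\mu_I$ with $\zeta=2\eta^{1/2}$ and $\omega=\nu$. Since $2\sqrt\zeta\le\eta^{1/5}$ and $(2/\zeta)\beta^{1/4}\le\beta^{1/5}$, every $I$ is good.

Next, without conditioning on those events, fix $f$ and a sequence $(I_d,i_d)_{d\le M}$ with $i_d\notin I_d$ and the required inclusions. The variables $(x_i)_{i\in I_d}$ determine $\mu_{I_d}$, whether $I_d$ is good, and whether the first $d-1$ pairs are jumps. The vertex $x_{i_d}$ is independent of them. So, given these variables, $(I_d,i_d)$ is a jump with probability at most $\beta^{1/10}$. The sequence is therefore a chain with probability at most $\beta^{M/10}$.

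There are at most $(M+1)^ss^M$ such sequences, and $s\le\gamma L/10$. Hence $f$ has a chain with probability at most
\[
s^M\,n^{-\gamma(M-\log(M+1))/10}\le s^Mn^{-4}\le n^{-3}.
\]
A union bound over $v$ and $v'$ completes the proof.
\end{proof}

The following deterministic lemma is the main step. It uses $\delta>0$ in an essential way: a missing edge must lower the weight of a candidate without making it zero. Put $m=\lfloor\log(1/\eta)/(2\log B)\rfloor$.

\begin{lemma}\label{lem:short}
There is a constant $a>0$, depending only on $p$ and $\delta$, with the following property. Suppose that every $I\subseteq[s]$ is good, that the test function $f$ has no chain, and that $|\mu(f\chi_T)|\le\eta$ for all $T\subseteq[s]$ with $|T|\le m$. Then $|\mu_{[s]}(f)|<\eta^{a^M/6}$.
\end{lemma}

\begin{proof}
Let $t=\delta/(1-p)\in(0,1)$, so that $w_i\ge t$ everywhere. Put
\[
a=\min\Big\{\frac14,\ \frac{\log(1/(1-t))}{4\log B}\Big\},\qquad u_d=\eta^{a^d/6}\quad(0\le d\le M).
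\]
Thus $\eta^{1/6}=u_0<u_1<\dots<u_M=o(1)$ and $u_{d+1}=u_d^a$. We claim that if $0\le d<M$ and $|\mu_I(f)|\ge u_{d+1}$, then there are a jump $(I',i)$ with $I'\cup\{i\}\subseteq I$ and a set $I''\subseteq I'$ with $|\mu_{I''}(f)|\ge u_d$. This suffices. If $|\mu_{[s]}(f)|\ge u_M$, we could apply the claim for $d=M-1,\dots,0$, each time replacing $I$ by $I''$, and the jumps obtained would form a chain in reverse order.

To prove the claim, choose $P\subseteq I$ minimal under inclusion subject to
\begin{equation}\label{eq:minimal}
|\mu_P(f)|\ge\frac{u_{d+1}}2\Big(1+\frac{|P|}s\Big).
\end{equation}
Such a set exists because $I$ satisfies \eqref{eq:minimal}. For every $i\in P$, minimality gives
\[
\theta\,|\mu_{P\setminus\{i\}}(fA_{x_i})|=|\mu_P(f)-\mu_{P\setminus\{i\}}(f)|>\frac{u_{d+1}}{2s}>\theta\,\eta^{1/5}.
\]
So $(P\setminus\{i\},i)$ is a jump for every $i\in P$. It remains to find a proper subset $I''$ of $P$ with $|\mu_{I''}(f)|\ge u_d$, since we can then take any $i\in P\setminus I''$ and $I'=P\setminus\{i\}$.

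If $|P|\le m$, then \eqref{eq:expand} gives $|\mu_P(f)|\le B^m\eta\le\eta^{1/2}$, contrary to \eqref{eq:minimal}. So $|P|>m$, and we may choose $Q\subseteq P$ of size $q=\lfloor\log(1/u_d)/(2\log B)\rfloor\le m$. Expanding the product on the right shows that
\begin{equation}\label{eq:difference}
\sum_{R\subseteq Q}(-t)^{|R|}\mu_{P\setminus R}(f)=\mu_{P\setminus Q}\Big(f\prod_{i\in Q}(w_i-t)\Big).
\end{equation}
That product is nonnegative, so the absolute value of \eqref{eq:difference} is at most its value for $f=1$. Since all sets are good, the left side for $f=1$ is at most $(1-t)^q+2^q\eta^{1/2}$.

Suppose that $|\mu_{P\setminus R}(f)|<u_d$ for every nonempty $R\subseteq Q$. Isolating the term $R=\emptyset$ and using $2^q\le u_d^{-1/2}$, we get
\[
|\mu_P(f)|\le(1-t)^q+2^q(\eta^{1/2}+u_d)\le\frac{u_d^{2a}}{1-t}+2u_d^{1/2}=O(u_{d+1}^2).
\]
This contradicts \eqref{eq:minimal}, so $I''=P\setminus R$ works for some nonempty $R$.
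\end{proof}

We can now show that one round preserves balance. Let
\[
D(\delta)=(1-\delta)\log\frac{1-\delta}p+\delta\log\frac\delta{1-p}
\]
be the relative entropy. It is convex and decreases strictly from $\log(1/p)$ to $0$ on $[0,1-p]$.

\begin{lemma}\label{lem:round}
Let $\mu'$ be obtained from $\mu$ by Step 3(c) with parameter $\delta$. There is a constant $\kappa'>0$, depending only on $p,\gamma,\kappa,\delta$, such that with probability $1-o(1)$ the distribution $\mu'$ is well defined, is $(2^{-\kappa'\ell},Kn^{o(1)})$-balanced, and satisfies $\mu'(y)\le2^{sD(\delta)}n^{o(1)}\mu(y)$ for all $y$.
\end{lemma}

\begin{proof}
Let $W=\prod_{i\le s}w_i$ and $Y=\{y:|z(y)-\delta s|\le\ell\}$. Suppose that $|\nu(A_y)|\le\eta$. Then the $x_i$ are adjacent to $y$ independently, with probability $p\pm\eta$. The probability of a given adjacency pattern with $z$ non-edges, multiplied by the resulting value of $W(y)$, is thus at most $(1+O(\eta))^s(1-\delta)^{s-z}\delta^z$. Chebyshev's inequality for the binomial distribution gives
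\[
\Ex\big[W(y)\mathbf 1_{y\notin Y}\big]\le(1+O(\eta))^s\,s/\ell^2=o(1).
\]
The remaining vertices $y$ have $\mu$-mass at most $\beta$ by \eqref{eq:basic}, and $W\le B^s\le\beta^{-1/10}$. So the expectation of $\mu_{[s]}(V_0\setminus Y)$ is $o(1)$. By Markov's inequality, with probability $1-o(1)$ this mass is at most $1/4$ and the conclusion of Lemma~\ref{lem:chains} holds. Assume both.

Then $\mu_{[s]}(Y)\ge1/2$, and $\mu'(f)=\mu_{[s]}(f\mathbf 1_Y)/\mu_{[s]}(Y)$ is well defined. On $Y$ we have $W=2^{sD(\delta)+O(\ell)}$, which gives the bound on $\mu'(y)$.

Put $\zeta=\eta^{a^M/6}$ and fix $v$. By Lemma~\ref{lem:short}, $|\mu_{[s]}(A_vA_{v'})|>\zeta$ implies $|\mu(A_v\chi_TA_{v'})|>\eta$ for some $T$ with $|T|\le m$. Each $A_v\chi_T$ is a test function and $\mu$ is balanced, so there are at most $K(s+1)^m$ such vertices $v'$. Apply Lemma~\ref{lem:pairs} to $\mu_{[s]}$ and the test functions $f\mathbf 1_Y$. It shows that $\mu'$ is $\big(4\sqrt\zeta,\ 2K(s+1)^m/\zeta\big)$-balanced. Finally, $\zeta=2^{-\Theta(\ell)}$ and $(s+1)^m=2^{O(\ell\log L)}=n^{o(1)}$.
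\end{proof}

Applying this in each of the $r$ rounds gives a condition for the algorithm to succeed.

\begin{lemma}\label{lem:all}
Fix $c>0$, $\gamma\in(0,\tau/2)$, an integer $r\ge20c\log B/\gamma$, and $\delta_1,\dots,\delta_r\in(0,1-p)$ such that
\begin{equation}\label{eq:budget}
\frac{bc}r\,D(\delta_b)\le\tau-2\gamma\qquad(1\le b\le r).
\end{equation}
If $G$ is $\tau$-pseudorandom and $k=\lceil cL\rceil$, then with probability $1-o(1)$ the algorithm does not fail and
\[
\den{S}\ge1-\frac1r-\frac2{r^2}\sum_{b=1}^rb\,\delta_b-o(1).
\]
\end{lemma}

\begin{proof}
We prove by induction on $j$ that there is a constant $\kappa_j>0$ such that, with probability $1-o(1)$, the following holds at the start of round $j$: every $\pi_b$ with $b\ge j$ is $(2^{-\kappa_j\ell},n^{1-\tau+o(1)})$-balanced, and
\begin{equation}\label{eq:atoms}
\max_y\pi_b(y)\le2^{(j-1)sD(\delta_b)}n^{-1+o(1)}.
\end{equation}

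For $j=1$, we have $|V_0|\ge(1-\xi)n$. This gives \eqref{eq:atoms}, and shows that $|\pi_b(A_vA_{v'})|\le4\xi$ whenever $v$ and $v'$ are not correlated. By Lemma~\ref{lem:pairs}, $\pi_b$ is $(4\sqrt\xi,\ n^{1-\tau}/(2\xi))$-balanced, so we can take $\kappa_1=1/3$.

Suppose that the statement holds for $j$, and let $b\ge j$. Since $(j-1)s\le bcL/r$, the bounds \eqref{eq:budget} and \eqref{eq:atoms} give
\[
n^{1-\tau+o(1)}\max_y\pi_b(y)\le n^{-2\gamma+o(1)}\le n^{-\gamma}.
\]
The choice of $r$ gives $B^s\le n^{\gamma/10}$. So, conditionally on the earlier rounds, Lemma~\ref{lem:round} applies with $\nu=\pi_j$ and $\mu=\pi_b$ for each $b>j$. A union bound over these fewer than $r$ values of $b$ proves the statement for $j+1$.

As long as the statement holds, each draw has probability at most $rs\,n^{-\gamma}$ of repeating an earlier vertex. Hence the algorithm fails with probability $o(1)$. By Step 3(c), a vertex in block $b$ has at most $\delta_bs+\ell$ non-neighbors in each earlier block. The number of non-edges in $S$ is therefore at most
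\[
r\binom s2+\sum_{b=1}^rs(b-1)(\delta_bs+\ell).
\]
Dividing by $\binom k2=(1+o(1))r^2s^2/2$ finishes the proof.
\end{proof}

It remains to choose the $\delta_b$. For $x\ge0$, let $\varphi(x)$ be the least $\delta\in[0,1-p]$ with $xD(\delta)\le1$. For $\alpha>0$ define
\[
\rho_p(\alpha)=1-\frac2{\alpha^2}\int_0^\alpha x\,\varphi(x)\,dx .
\]
Both functions are continuous, and $\varphi<1-p$. For $p=1/2$ we have $D=1-H$, where $H$ is the binary entropy, and $\rho_{1/2}(2)$ is exactly the constant obtained for $G(n,1/2)$ in \cite{DDK}.

\begin{theorem}\label{thm:main}
Fix rational $p\in(0,1)$, $\tau\in(0,1]$ and $c,\epsilon>0$. There are constants $r,\delta_1,\dots,\delta_r$ such that, on every $\tau$-pseudorandom graph, the algorithm runs in polynomial time and, with probability $1-o(1)$ over its own random choices, returns a set $S$ with
\[
|S|=\lceil c\log n\rceil\qquad\text{and}\qquad\den{S}\ge\rho_p(c/\tau)-\epsilon .
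\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(0,\tau/2)$ so small that $\alpha=c/(\tau-2\gamma)$ satisfies $\rho_p(\alpha)\ge\rho_p(c/\tau)-\epsilon/4$. By the convergence of Riemann sums, there is an integer $r\ge20c\log B/\gamma$ with
\[
\frac1r+\frac2{r^2}\sum_{b=1}^rb\,\varphi(\alpha b/r)\le1-\rho_p(\alpha)+\frac\epsilon4 .
\]
Choose rational $\delta_b<1-p$ with $\varphi(\alpha b/r)<\delta_b\le\varphi(\alpha b/r)+\epsilon/8$. Then $\delta_b>0$ and $(\alpha b/r)D(\delta_b)\le1$, which is \eqref{eq:budget}. Lemma~\ref{lem:all} gives $\den{S}\ge\rho_p(c/\tau)-3\epsilon/4-o(1)$.
\end{proof}

\section{Graphs in which the algorithm attains density $0.951$}
\label{sec:graphs}

We now check that the standard pseudorandomness conditions allow $\tau$ to be arbitrarily close to $1$, and we evaluate the constant. Write $\|A\|$ for the spectral norm of $A$. In a $d$-regular graph whose nontrivial eigenvalues have absolute value at most $\lambda$, we have $\|A\|\le\max\{|d-pn|,\lambda\}$. In particular, $\|A\|=O(\sqrt n)$ for Paley graphs with $p=1/2$. The same bound holds with high probability for $G(n,p)$ \cite{FK}.

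\begin{theorem}\label{thm:graphs}
Fix rational $p\in(0,1)$ and $c,\epsilon,\sigma>0$. Let $n\to\infty$, and suppose that $G$ is of one of the following kinds.
\begin{enumerate}
\item[(a)] All degrees are $pn\pm n^{1-\sigma}$, and all codegrees of distinct vertices are $p^2n\pm n^{1-\sigma}$.
\item[(b)] $G$ is obtained from a graph with $\|A\|\le n^{1/2+o(1)}$ by adding or deleting at most $n^{2-\sigma}$ arbitrary edges.
\item[(c)] $G$ is random, each edge has probability $p$, and the edges are $4$-wise independent.
\end{enumerate}
Then, with suitable constant parameters and with probability $1-o(1)$, the algorithm finds $\lceil c\log n\rceil$ vertices of density at least $\rho_p(c)-\epsilon$. In particular, for $p=1/2$ it finds $\lceil2\log n\rceil$ vertices of density at least $0.951$, and $\lceil\log n\rceil$ vertices of density at least $1-\epsilon$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and the continuity of $\rho_p$, the first assertion follows if $G$ is $\tau$-pseudorandom for every fixed $\tau<1$ (with high probability in case (c)). For this it is enough to find a set $R$ of $o(\xi n)$ vertices such that at most $n^{1+o(1)}$ ordered pairs $(u,v)$ with $u\notin R$ are correlated. Indeed, at most $n^{\tau+o(1)}=o(\xi n)$ vertices outside $R$ are then correlated with more than $n^{1-\tau}$ vertices.

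In case (a), for $u\ne v$,
\[
\Big|\sum_yA_u(y)A_v(y)\Big|=\big|\operatorname{codeg}(u,v)-p\deg(u)-p\deg(v)+p^2n\big|\le3n^{1-\sigma}\le\xi n .
\]
So distinct vertices are never correlated, and we take $R=\emptyset$.

In case (b), let $A$ be the matrix of the original graph and $A'$ that of $G$. Let $R$ consist of the vertices that lie in more than $\xi n/2$ changed pairs, so that $|R|\le4n^{1-\sigma}/\xi=o(\xi n)$. If $u\notin R$ is correlated with $v$ in $G$, then $|\langle A_u,A'_v\rangle|>\xi n/2$. For fixed $v$ we have $\sum_u\langle A_u,A'_v\rangle^2\le\|A\|^2n$. Hence there are at most $4\|A\|^2/(\xi^2n)\le n^{o(1)}$ such vertices $u$.

In case (c), fix $u\ne v$. The products $A_u(y)A_v(y)$ with $y\notin\{u,v\}$ have mean zero, variance at most $1$, and zero covariances. By Chebyshev's inequality, $u$ and $v$ are correlated with probability at most $n/(\xi n-2)^2=n^{-1+o(1)}$. Markov's inequality now gives the required bound with $R=\emptyset$.

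Finally let $p=1/2$. Then $\varphi$ vanishes on $[0,1]$, so $\rho_{1/2}(1)=1$. The function $(x,z)\mapsto xD(z/x)$ is convex, and $x\varphi(x)$ is the least $z\ge0$ at which it is at most $1$. Hence $x\varphi(x)$ is convex, and the trapezoidal rule bounds its integral from above. Each entry $h$ in the following table satisfies $H(h)\ge1-1/x$, so $\varphi(x)\le h$.
\[
\begin{array}{c|cccccccccc}
x&1.1&1.2&1.3&1.4&1.5&1.6&1.7&1.8&1.9&2\\\hline
h&.0116&.0247&.0376&.0499&.0615&.0725&.0828&.0925&.1015&.1101
\end{array}
\]
These values give $\int_1^2x\varphi(x)\,dx\le0.09796$, and therefore $\rho_{1/2}(2)\ge0.95102$. Taking $\epsilon=10^{-5}$ gives density at least $0.951$.
\end{proof}

With high probability, $G(n,1/2)$ satisfies (a) and (b) for any $\sigma<1/2$, and its largest subgraph of density $0.951$ has $(2+o(1))\log n/(1-H(0.049))<2.79\log n$ vertices \cite{DDK,BBSV}. So the size $2\log n$ is within a factor $1.4$ of the best that can be guaranteed for these classes, even with unlimited running time.

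\section{Conclusions}
\label{sec:conclusions}

The greedy density for $G(n,1/2)$ can be attained using only a condition on pairs of vertices. Whether a polynomial time algorithm can exceed $\rho_{1/2}(2)$ by a constant on $G(n,1/2)$ is not settled here.

Our proof raises three further questions. It needs $\delta>0$ and ignores the pairs inside a block, so it does not produce cliques. Do all large Paley graphs contain cliques of size $(1-o(1))\log n$? Can the algorithm be made deterministic while keeping polynomial time? And can the tolerance $\xi$ be relaxed to a fixed negative power of $\log n$?

\end{document}
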